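# When Do Noisy Processors Add Up to a Quiet One? Distributed Variational Inequalities with Mixed Noise Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone variational inequalities on $K$ processors whose stochastic dual vectors have different and unknown noise profiles. We determine when the fast rate $O(1/T)$ is attainable. If the dual vectors are bounded, it is attainable exactly when no direction is noisy for all processors, even if none of them has relative noise. One quantized method achieves this without knowing the profile. If the dual vectors have only $q$ moments, not knowing the profile adds about $T^{2/q-1}$ to each processor's variance, and we prove that no method can avoid this. For every finite family of candidate profiles, a linear-algebraic test decides whether the minimax rate is $\Theta(T^{-1/2})$, $\Theta(T^{-(1-1/q)})$ or $O(1/T)$. In particular, one unidentified processor with relative noise gives the fast rate under boundedness, whereas a strict majority is necessary and sufficient under any finite moment bound.

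## 1 Introduction

Min-max problems, monotone games and convex minimization share one formulation. For a monotone operator $A:\mathbb R^d\to\mathbb R^d$, one looks for $x^*$ with

$$\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathbb R^d.\tag{VI}$$

At scale, each of $K$ processors evaluates a noisy version of $A$, quantizes it and broadcasts it. The error after $T$ rounds depends on the noise. *Absolute* noise has bounded variance and gives the rate $1/\sqrt T$. *Relative* noise has variance $O(\|A(x)\|^2)$ and permits the fast rate $1/T$. The Q-GenX method of Ramezani-Kebrya et al. (2023) adapts to these two models without being told which one holds.

That guarantee places all processors in the same model. Yet one client may add privacy noise while another does not. A processor run by one player of a game may know that player's gradient exactly and only estimate the others. Call a processor *quiet* if its noise is relative. Q-GenX averages uniformly, so one processor that is not quiet is enough to give the average absolute noise. Three questions follow: 1) does the fast rate survive when only some unidentified processors are quiet? 2) can it be attained when none is quiet? 3) what does it cost not to know the profile?

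The obstacle is that a processor can look quiet without being so. Suppose that, at a fixed query point, one processor returns $+b$ and another returns $-b$ for $T$ rounds. Either may be exact, with the other unbiased only because of a jump of probability about $1/T$ that has not yet occurred. A bound on the $q$-th moment allows jumps of size $T^{1/q}$, and hence $b\approx T^{-(1-1/q)}$.

### 1.1 Summary of contributions

- We give a quantized method that competes with the best fixed scalar or matrix weighting of the processors. Its bound has no logarithmic factors and does not require co-coercivity. For $q>2$, its leading term is governed by the *parallel sum* of the noise covariances, which vanishes when their ranges intersect trivially.

- We prove matching lower bounds for protocols with unlimited communication. The parallel sum is optimal for every covariance profile. Our cost of adaptation is optimal for every variance profile in which at most a third of the processors are nearly quiet.

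- We classify all finite families of profiles by their minimax rate. When $m$ unidentified processors are quiet, the rates are as follows.

| Quiet processors | Bounded dual vectors | $q$ moments | Two moments |
|---|---|---|---|
| $m=0$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
| $1\le m\le K/2$ | $\Theta(T^{-1})$ | $\Theta(T^{-(1-1/q)})$ | $\Theta(T^{-1/2})$ |
| $m>K/2$ | $O(T^{-1})$ | $O(T^{-1})$ | $O(T^{-1})$ |

### 1.2 Related work

Antonakopoulos et al. (2021) adapt between absolute and relative noise for one oracle and a co-coercive operator. Hsieh et al. (2022) remove co-coercivity. Nguyen et al. (2025) obtain both distributed rates without almost sure boundedness, and Chakraborty et al. (2026) adapt to an unknown variance bound and modulus of continuity. These works use one noise model for all oracle calls. Applied to a mixed system through the average, their guarantees are of order $1/\sqrt T$. Our results improve this exponent. They also show that boundedness, which is dispensable for a common profile, becomes essential for mixed ones.

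Song et al. (2015) tune SGD to oracles with different known noise levels. Chen et al. (2026) choose batch sizes from the nodes' variances in non-convex optimization, where the local objectives differ and no node can be ignored. Weighting by estimated inverse variances is classical in statistics (Graybill & Deal, 1959; Lavancier & Rochet, 2016). We are not aware of earlier rates for mixed absolute and relative noise. Appendix B credits the ideas used in our proofs.

## 2 Problem setup

Let $\mathcal B_r$ be the Euclidean ball of radius $r$ about the origin, and let $\Pi_r$ be the projection onto it.

**Assumption 1 (Operator).** $A$ is monotone and $L$-Lipschitz, and $A(x^*)=0$ for some $x^*\in\mathcal B_D$.

We measure error by the restricted gap, which is non-negative because $x^*\in\mathcal B_D$:

$$\operatorname{Gap}(\hat x)=\sup_{x\in\mathcal B_D}\langle A(x),\hat x-x\rangle .$$

Processor $k$ has its own oracle $g_k(x)$. Every call uses fresh independent randomness.

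**Assumption 2 (Moments).** For some $q\in[2,\infty]$ and $M>0$, every oracle satisfies $\mathbb E g_k(x)=A(x)$ and $(\mathbb E\|g_k(x)\|^q)^{1/q}\le M$.

For $q=\infty$ this is the almost sure boundedness assumed for Q-GenX. Assumptions 1 and 2 are in force throughout. The noise is described by one of the next two assumptions, in which $c\ge0$ and

$$\psi(x)=\|A(x)\|^2+L\langle A(x),x-x^*\rangle\ \ge\ \|A(x)\|^2 .$$

**Assumption 3 (Variance profile).** $\mathbb E\|g_k(x)-A(x)\|^2\le\sigma_k^2+c\,\psi(x)$.

**Assumption 4 (Covariance profile).** $\operatorname{Cov}g_k(x)\preceq\Sigma_k+c\,\psi(x)I$, where $\boldsymbol\Sigma=(\Sigma_1,\dots,\Sigma_K)$ is a tuple of positive semidefinite matrices.

A quiet processor has $\sigma_k=0$ and $\Sigma_k=0$. The second term of $\psi$ also accommodates expected co-coercivity (Loizou et al., 2021). Indeed, if $\mathbb E\|g_k(x)-g_k(x^*)\|^2\le\ell\langle A(x),x-x^*\rangle$, then Assumption 4 holds with $\Sigma_k=2\operatorname{Cov}g_k(x^*)$ and $c=2\ell/L$.

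Define the *common noise space* and the *parallel sum* (Anderson & Duffin, 1969) by

$$E(\boldsymbol\Sigma)=\bigcap_k\operatorname{ran}\Sigma_k,\qquad \Sigma_*=\Big(P_E\sum_k\Sigma_k^+P_E\Big)^+ .$$

Here $P_E$ is the orthogonal projection onto $E(\boldsymbol\Sigma)$, and $^+$ denotes the pseudo-inverse. For invertible covariances, $\Sigma_*=(\sum_k\Sigma_k^{-1})^{-1}$. In general, $\Sigma_*=0$ if and only if $E(\boldsymbol\Sigma)=\{0\}$.

A *protocol* calls each oracle once in each of $T$ rounds and outputs a point $\hat x$. Its queries and output may depend arbitrarily on all earlier answers and on internal randomness. Our upper bounds need Assumptions 2–4 only on $\mathcal B_{3D}$, so they cover bilinear games. Our lower-bound instances satisfy the assumptions on all of $\mathbb R^d$, with $c=0$ and a co-coercive operator.

## 3 Quantized harmonic averaging

### 3.1 System model and proposed algorithm

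Messages pass through a quantizer $Q$ that uses fresh randomness and satisfies

$$\mathbb EQ(v)=v,\qquad \mathbb E\|Q(v)-v\|^2\le\epsilon_Q\|v\|^2 .$$

Its expected code length is at most $N_Q$. The quantization levels may adapt to the past as long as these bounds hold. With the usual fixed-precision convention for sending a norm, one can take $\epsilon_Q\le1$ and $N_Q=O(d)$ (Alistarh et al., 2017).

Start from $X_1=Z_1=0$. Given an estimate $V_t$ of $A(X_t)$, all processors compute

$$\begin{aligned}
\gamma_t&=D\Big(9L^2D^2+\sum_{s\le t}\|V_s\|^2\Big)^{-1/2},\\
X_{t+1}&=\Pi_{3D}\big(X_t-\gamma_t[V_t+L(X_t-Z_t)]\big),\\
Z_{t+1}&=\Pi_D\big(Z_t+\gamma_tL(X_t-Z_t)\big).
\end{aligned}\tag{3.1}$$

The coupling to $Z_t$ takes the place of the extrapolation step in extra-gradient methods.

We form $V_t$ with $n\times n$ weights. In *scalar mode*, $n=1$ and $\phi(v)=\|v\|$. In *matrix mode*, $n=d$ and $\phi(v)=v$. In both modes $\|Wv\|=\|W\phi(v)\|$. Set

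$$\lambda=M^2T^{2/q},\qquad \nu^2=\lambda/T=M^2T^{2/q-1}.$$

**Algorithm 1 (Q-HA).** Initialize public matrices $S_k=\lambda I_n$ and private matrices $P_k=0$. For $t=1,\dots,T$:

1. Set $H=(\sum_kS_k^{-1})^{-1}$ and $W_k=HS_k^{-1}$.
2. Processor $k$ draws $g_{k,t}=g_k(X_t)$ and broadcasts $Q(W_kg_{k,t})$.
3. All processors apply (3.1) with $V_t=\sum_kQ(W_kg_{k,t})$.
4. If $\|g_{k,t}\|^2\le\lambda$, processor $k$ adds $\phi(g_{k,t})\phi(g_{k,t})^\top$ to $P_k$.
5. If $P_k\not\preceq S_k$ for some $k$, or if $t=T$, perform a *refresh*. Every processor broadcasts a matrix $\hat P_k$ with $P_k\preceq\hat P_k\preceq P_k+\nu^2I$. Then $S_k\leftarrow S_k+\hat P_k$ and $P_k\leftarrow0$.

The output is $\bar X=\frac1T\sum_{t=1}^TX_t$.

Weighting precedes quantization. In the opposite order, rounding could spread a processor's noise into the directions in which it is accurate.

### 3.2 Encoding

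Besides its quantized vector, each processor sends one bit per round to request a refresh. To form $\hat P_k$, it rounds each entry of $P_k$ to the nearest multiple of $\nu^2/n$ and adds $\nu^2I/2$. The rounding error has operator norm at most $\nu^2/2$, so $\hat P_k$ meets the requirement of step 5. The entries of $P_k$ are bounded by $T\lambda=T^2\nu^2$. A refresh therefore costs $O(n^2\log(2nT))$ bits per processor.

## 4 Theoretical guarantees

The letter $C$ denotes universal positive constants. Proofs are in the appendix.

**Theorem 1 (Q-HA against fixed weights).** Let $W_1',\dots,W_K'$ be any $n\times n$ matrices with $\sum_kW_k'=I$. Suppose that $\sigma,\rho\ge0$ satisfy

$$\sum_k\mathbb E\|W_k'g_k(x)\|^2\le\sigma^2+\rho\,\psi(x)\quad\text{on }\mathcal B_{3D}.$$

Then Q-HA, which is not given $W'$, $\sigma$ or $\rho$, satisfies

$$\mathbb E\operatorname{Gap}(\bar X)\le CD\sqrt{\frac{(1+\epsilon_Q)\big(\sigma^2+\nu^2\sum_k\|W_k'\|_F^2\big)}T}+C\big(1+(1+\epsilon_Q)\rho\big)\frac{LD^2}T .$$

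In total, each processor sends at most $T(N_Q+1)+O(Kn^3\log^2(2nT))$ bits in expectation.

The refreshes thus cost only $O(\log^2T)$ bits as $T$ grows. For a variance profile, define

$$\sigma_\nu^2=\Big(\sum_k\frac1{\sigma_k^2+\nu^2}\Big)^{-1}.$$

**Corollary 1 (Q-HA under mixed noise).** Let $\epsilon_Q\le1$.

(a) Under Assumption 3, scalar mode gives

$$\mathbb E\operatorname{Gap}(\bar X)\le C\Big(\frac{D\sigma_\nu}{\sqrt T}+\frac{(1+c)LD^2}T\Big).$$

If $m\ge1$ processors have $\sigma_k=0$, it also gives

$$\mathbb E\operatorname{Gap}(\bar X)\le C\Big(\frac{MD}{\sqrt m\,T^{1-1/q}}+\Big(1+\frac cm\Big)\frac{LD^2}T\Big).$$

(b) Under Assumption 4, matrix mode gives

$$\mathbb E\operatorname{Gap}(\bar X)\le CD\sqrt{\operatorname{tr}\Sigma_*/T}+O\big(T^{-(1-1/q)}\big),$$

where the last constant depends on $\boldsymbol\Sigma,c,L,D,M$.

The bounds in (a) do not depend on the dimension. The second does not depend on how many noisy processors are present either. Part (b) needs no quiet processor. For example, $K$ generic covariances of rank at most $d(1-1/K)$ have $\Sigma_*=0$. If the oracles are bounded, the processors then achieve $O(1/T)$ together, although each has absolute noise.

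We next show that the terms in these bounds are necessary.

**Theorem 2 (Lower bound for a known profile).** Fix $\boldsymbol\Sigma$ with $\max_k\operatorname{tr}\Sigma_k\le M^2/4$. Every protocol has an instance with this covariance profile on which

$$\mathbb E\operatorname{Gap}(\hat x)\ge C^{-1}\min\big\{LD^2,\ D\sqrt{\operatorname{tr}\Sigma_*/T}\big\}.$$

**Theorem 3 (Cost of an unknown profile).**

(a) Fix $\sigma_1,\dots,\sigma_K\in[0,M]$, at most $K/3$ of which are smaller than $\nu$. Every protocol has an instance whose variance profile is a permutation of these numbers and on which

$$\mathbb E\operatorname{Gap}(\hat x)\ge C^{-1}\min\big\{LD^2,\ D\sigma_\nu/\sqrt T\big\}.$$

(b) Let $K=2$, $q=\infty$ and $d\le T$. Every protocol has an instance in which each coordinate of $A$ is returned exactly by one of the two processors, and on which

$$\mathbb E\operatorname{Gap}(\hat x)\ge C^{-1}\min\big\{LD^2,\ MD\sqrt d/T\big\}.$$

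The output $0$ has gap $O(LD^2)$, so part (a) matches Corollary 1(a) up to the additive term $(1+c)LD^2/T$. With $1\le m\le K/3$ quiet processors and $\sigma_k=M$ for the rest, the optimal statistical term is of order

$$MD\,\min\Big\{\frac1{\sqrt{KT}},\ \frac1{\sqrt m\,T^{1-1/q}}\Big\}.$$

For $q=2$, uniform averaging is therefore optimal in this term even when a third of the processors are exact. Part (b) shows that the Frobenius term in Theorem 1 is needed. On these instances, coordinate projections give $\sigma=0$, $\rho=1$ and $\sum_k\|W_k'\|_F^2=d$.

Finally, suppose the covariance profile is known to lie in a finite non-empty family $\mathcal P$. Let $R_T(\mathcal P)$ be the infimum over protocols of the worst expected gap on instances with a profile in $\mathcal P$. Call a pair $\boldsymbol\Sigma,\boldsymbol\Sigma'$ *separated* if

$$\bigcap_k(\operatorname{ran}\Sigma_k+\operatorname{ran}\Sigma_k')=\{0\}.$$

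**Theorem 4 (Classification of mixed profiles).** Fix $d,K,L,D,M,c,q$ and $\mathcal P$, and let $T\to\infty$.

1. If $E(\boldsymbol\Sigma)\ne\{0\}$ for some $\boldsymbol\Sigma\in\mathcal P$, then $R_T(\mathcal P)=\Theta(T^{-1/2})$.
2. Otherwise, if some pair in $\mathcal P$ is not separated, then $R_T(\mathcal P)=\Theta(T^{-(1-1/q)})$.
3. Otherwise, $R_T(\mathcal P)=O(1/T)$.

A protocol that does not know $q$, $M$ or $c$ attains these upper bounds. In cases 1 and 2, Q-HA also attains them without knowing $\mathcal P$.

The fast rate is thus attainable exactly in case 3, and in case 2 with $q=\infty$. We claim no matching lower bound in case 3.

To obtain the table in Section 1.1, let $\mathcal P$ contain all profiles with $\Sigma_k=0$ for $m$ indices and $\Sigma_k=M^2I$ for the rest. Two such profiles are separated exactly when their quiet sets intersect. This holds for all pairs exactly when $m>K/2$.

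**Remark 1.** For $q<\infty$, an additional processor can slow down every method. One quiet processor achieves $O(1/T)$. Adding a noisy one and hiding the labels forces $\Omega(T^{-(1-1/q)})$. Adding a second quiet one restores $O(1/T)$.

## 5 Conclusions

When noise profiles differ across processors, the rate is decided by the intersections of their noise spaces and by the tails of the noise. In the language of coding, noisy directions behave like erasures when the dual vectors are bounded, and like errors at unknown locations when only two moments exist.

Several questions remain. Q-HA takes $L,D,M,q,T$ as inputs, whereas Q-GenX needs none of them. The constant in case 3 of Theorem 4 grows with $|\mathcal P|$. We also do not know the optimal dimension-free rate when the identity of the quiet processor changes with the query point.

## A Appendix

**Notation.** We write $\mathbb E_t$ for expectation conditional on everything before the oracle calls of round $t$. Sums over $t$ run from $1$ to $T$. We put $y_+=\max\{y,0\}$ and $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$. The squared Hellinger distance is $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le h^2\le\chi^2$ (Tsybakov, 2009, Section 2.4).

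**Content of the appendix.** Appendix B discusses further related work. Appendix C proves Theorem 1 and Corollary 1, Appendix D proves Theorems 2 and 3, and Appendix E proves Theorem 4.

## B Further related work

The step-size in (3.1) is the norm version of AdaGrad (Duchi et al., 2011). The coupling of two sequences resembles elastic averaging (Zhang et al., 2015) and Lookahead-Minmax (Chavdarova et al., 2021). Lemmas 1(a) and 2 are forms of the Gauss–Markov theorem, proved here for completeness.

Hiding a mean in rare jumps goes back to Bahadur & Savage (1956); see also Devroye et al. (2016). Carmon & Hinder (2024) use rare large gradients to bound the cost of not knowing the scale of one oracle. Compton & Valiant (2024) study the related problem of estimating a common mean from Gaussian samples with unknown variances. Lemma 3 is an application of Assouad's method.

The protocol in Appendix E combines minimum-distance selection (Devroye & Lugosi, 2001) with accuracy certificates (Nemirovski et al., 2010). Its analysis uses the reduction from vector to scalar martingales of Rakhlin & Sridharan (2017), and exponential supermartingales of the kind in Bercu & Touati (2008) and Fan et al. (2015).

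## C Proof of Theorem 1 (Q-HA against fixed weights)

We first analyze (3.1) for arbitrary unbiased estimates. Put $U_t=V_t-A(X_t)$ and

$$\operatorname{Reg}=\sup_{x\in\mathcal B_D}\sum_t\langle A(X_t),X_t-x\rangle,\qquad \Psi=\mathbb E\sum_t\psi(X_t),\qquad \mathcal N=\mathbb E\sum_t\|U_t\|^2 .$$

Monotonicity gives $T\operatorname{Gap}(\bar X)\le\operatorname{Reg}$.

**Proposition 1 (Template inequality).** Suppose that $\mathbb E_tV_t=A(X_t)$ and $\mathcal N\le\alpha+\rho\Psi$, where $\alpha,\rho\ge0$. Let $\bar B=\sqrt\alpha+371(1+\rho)LD$. Then

$$\mathbb E\operatorname{Reg}\le13D\bar B,\qquad \Psi\le368LD\bar B .$$

*Proof.* The iterates are bounded, so $\Psi$ and $\mathcal N$ are finite. Write

$$B=D/\gamma_T,\quad \beta=(\mathbb EB^2)^{1/2},\quad r_t=\|X_t-Z_t\|,\quad G_t=V_t+L(X_t-Z_t).$$

The step-sizes are non-increasing, $\gamma_tL\le1/3$, and $\sum_t\gamma_t\|V_t\|^2\le2DB$. For any sequence $a_t\in[0,a]$, summation by parts gives $\sum_t(a_t-a_{t+1})/\gamma_t\le a/\gamma_T$.

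Projections are non-expansive. Hence, for $u\in\mathcal B_{3D}$ and $x\in\mathcal B_D$,

$$\langle G_t,X_t-u\rangle\le\frac{\|X_t-u\|^2-\|X_{t+1}-u\|^2}{2\gamma_t}+\gamma_t\|V_t\|^2+\frac L3r_t^2,\tag{C.1}$$

$$L\langle Z_t-X_t,Z_t-x\rangle\le\frac{\|Z_t-x\|^2-\|Z_{t+1}-x\|^2}{2\gamma_t}+\frac L6r_t^2 .$$

Add these with $u=x$ and sum over $t$. Since $\|X_t-x\|^2+\|Z_t-x\|^2\le20D^2$, we get

$$\sum_t\langle V_t,X_t-x\rangle+\frac L2\sum_tr_t^2\le12DB\quad\text{for all }x\in\mathcal B_D.\tag{C.2}$$

Therefore $\operatorname{Reg}\le12DB-\sum_t\langle U_t,X_t\rangle+D\|\sum_tU_t\|$. The $U_t$ are martingale differences and $\mathcal N\le\beta^2$, so $\mathbb E\operatorname{Reg}\le13D\beta$. Taking $x=x^*$ in (C.2) gives

$$\mathbb E\sum_t\langle A(X_t),X_t-x^*\rangle+\frac L2\,\mathbb E\sum_tr_t^2\le12D\beta,\tag{C.3}$$

where both terms on the left are non-negative.

To control $\|A(X_t)\|$, we compare $X_t$ with $u_t=(I+A/L)^{-1}(Z_t)$. The resolvent of a continuous monotone operator is everywhere defined and non-expansive, and it fixes $x^*$. Thus

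$$\|u_t\|\le\|x^*\|+\|Z_t-x^*\|\le3D,\qquad \|u_{t+1}-u_t\|\le\gamma_tLr_t .$$

Let $e_t=\|X_t-u_t\|\le6D$ for $t\le T$, and set $e_{T+1}=0$. Then $\|X_{t+1}-u_t\|^2\ge e_{t+1}^2-2\gamma_tLr_te_{t+1}$. Apply (C.1) with $u=u_t$, sum over $t$, and use $2r_te_{t+1}\le r_t^2+e_{t+1}^2$:

$$\sum_t\langle G_t,X_t-u_t\rangle\le20DB+\frac L2\sum_te_t^2+\frac{5L}6\sum_tr_t^2.\tag{C.4}$$

Since $A(u_t)=L(Z_t-u_t)$, we have

$$F_t:=\mathbb E_tG_t=A(X_t)-A(u_t)+L(X_t-u_t).$$

Monotonicity and Lipschitz continuity give

$$Le_t^2\le\langle F_t,X_t-u_t\rangle,\qquad \|F_t\|^2\le2L\langle F_t,X_t-u_t\rangle .$$

Let $\Lambda=\mathbb E\sum_t\langle F_t,X_t-u_t\rangle$. The point $u_t$ is determined before round $t$, so (C.3) and (C.4) yield $\Lambda\le40D\beta+\Lambda/2$. Hence $\Lambda\le80D\beta$. Using $\|A(X_t)\|^2\le2\|F_t\|^2+2L^2r_t^2$ and (C.3) again,

$$\Psi\le4L\Lambda+48LD\beta\le368LD\beta .$$

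Finally,

$$\beta^2\le9L^2D^2+\Psi+\mathcal N\le9L^2D^2+\alpha+368(1+\rho)LD\beta,$$

which implies $\beta\le\bar B$. ∎

The next lemma shows that the growth of $\operatorname{tr}H$ pays for the noise that the weights let through.

**Lemma 1 (Harmonic potential).** Let $S_k\succ0$, $H=(\sum_kS_k^{-1})^{-1}$ and $W_k=HS_k^{-1}$.

(a) If $\sum_kW_k'=I$, then $\operatorname{tr}H\le\sum_k\operatorname{tr}(W_k'S_kW_k'^\top)$, with equality for $W'=W$.

(b) If $0\preceq\Delta_k\preceq3S_k$ and $H'=(\sum_k(S_k+\Delta_k)^{-1})^{-1}$, then

$$\sum_k\operatorname{tr}(W_k\Delta_kW_k^\top)\le4(\operatorname{tr}H'-\operatorname{tr}H).$$

*Proof.* For (a), the identity $S_kW_k^\top=H$ gives

$$\sum_kW_k'S_kW_k'^\top-H=\sum_k(W_k'-W_k)S_k(W_k'-W_k)^\top .$$

For (b), apply $(1+y)^{-1}\le1-y/4$, valid on $[0,3]$, to the eigenvalues of $S_k^{-1/2}\Delta_kS_k^{-1/2}$. Summing over $k$ gives

$$H'^{-1}\preceq H^{-1}-\tfrac14\sum_kS_k^{-1}\Delta_kS_k^{-1}.$$

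Since $(H'-H)H'^{-1}(H'-H)\succeq0$, it follows that

$$H'\succeq2H-HH'^{-1}H\succeq H+\tfrac14\sum_kW_k\Delta_kW_k^\top .\qquad∎$$

*Proof of Theorem 1.* Let $W_{k,t}$ and $H_t$ be the matrices used in round $t$. Let $H_{\rm end}$ be computed from the final $S_k$. Given the past, the messages in round $t$ are independent with means $W_{k,t}A(X_t)$. Hence $\mathbb E_tV_t=A(X_t)$ and

$$\mathcal N\le(1+\epsilon_Q)\,\mathbb E\sum_{t,k}\|W_{k,t}g_{k,t}\|^2 .$$

We split the last sum according to whether $\|g_{k,t}\|^2\le\lambda$.

*Small samples.* The weights are constant between refreshes, so the small samples of one such period contribute $\sum_k\operatorname{tr}(W_kP_kW_k^\top)$. Before the last round of the period, $P_k\preceq S_k$. Therefore

$$P_k\preceq\hat P_k\preceq S_k+\lambda I+\nu^2I\preceq3S_k .$$

By Lemma 1(b), $\operatorname{tr}H_t$ is non-decreasing, and all small samples together contribute at most $4\operatorname{tr}H_{\rm end}$.

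*Large samples.* For finite $q$,

$$\mathbb E_t\big[\|g_{k,t}\|^2\mathbf 1\{\|g_{k,t}\|^2>\lambda\}\big]\le M^q\lambda^{1-q/2}=\lambda/T .$$

For $q=\infty$ the left side is zero. Lemma 1(a) and $S_k\succeq\lambda I$ give

$$\lambda\sum_k\|W_{k,t}\|_F^2\le\operatorname{tr}H_t\le\operatorname{tr}H_{\rm end}.$$

The expected contribution of the large samples is thus at most $\mathbb E\operatorname{tr}H_{\rm end}$.

There are at most $T$ refreshes, so the final matrices satisfy $S_k\preceq2\lambda I+\sum_t\phi(g_{k,t})\phi(g_{k,t})^\top$. Applying Lemma 1(a) to $W'$,

$$\mathcal N\le5(1+\epsilon_Q)\,\mathbb E\operatorname{tr}H_{\rm end}\le5(1+\epsilon_Q)\Big(2\lambda\sum_k\|W_k'\|_F^2+T\sigma^2+\rho\Psi\Big).$$

Proposition 1 now gives the gap bound.

For the communication bound, $\lambda I\preceq S_k\preceq(T+2)\lambda I$ holds throughout. A refresh triggered by processor $k$ at least doubles $\det S_k$. There are therefore at most $1+Kn\log_2(T+2)$ refreshes, each with the cost found in Section 3.2. ∎

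**Lemma 2 (Weights for singular covariances).** For every $\boldsymbol\Sigma$ there are matrices $W_k$ with $\sum_kW_k=I$ and $\sum_kW_k\Sigma_kW_k^\top=\Sigma_*$.

*Proof.* Let $F=\sum_k\Sigma_k^+$ and $R=I-\Sigma_*F$. The matrix $P_EFP_E$ is positive definite on $E(\boldsymbol\Sigma)$, so $RP_E=0$. Let $N_k$ be the projection onto $\ker\Sigma_k$, and put $N=\sum_kN_k$. Then $\ker N=E(\boldsymbol\Sigma)$, so $RN^+N=R$. Set

$$W_k=\Sigma_*\Sigma_k^++RN^+N_k .$$

These matrices sum to $I$. Since $N_k\Sigma_k=0$, we have $\sum_kW_k\Sigma_kW_k^\top=\Sigma_*F\Sigma_*=\Sigma_*$. ∎

*Proof of Corollary 1.* Scalar weights $w_k$ satisfy the hypothesis of Theorem 1 with $\sigma^2=\sum_kw_k^2\sigma_k^2$ and $\rho=(1+c)\sum_kw_k^2$. The first bound in (a) follows from $w_k=\sigma_\nu^2/(\sigma_k^2+\nu^2)$. The second follows by putting weight $1/m$ on each processor with $\sigma_k=0$. For (b), the weights of Lemma 2 give $\sigma^2=\operatorname{tr}\Sigma_*$ and $\rho=(1+c)\sum_k\|W_k\|_F^2$. ∎

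## D Proofs of Theorems 2 and 3 (lower bounds)

All lower bounds use the same operators. Take orthonormal vectors $e_1,\dots,e_r$ and numbers $b_i>0$ with $b=(\sum_ib_i^2)^{1/2}\le LD/2$. For $\theta\in\{\pm1\}^r$, set

$$\mu_\theta=\sum_i\theta_ib_ie_i,\qquad A_\theta(x)=\frac{2b}D\Pi_D(x)-\mu_\theta,\qquad g_k(x)=\frac{2b}D\Pi_D(x)-\xi_k .$$

Here $\xi_k$ has mean $\mu_\theta$, and its law does not depend on $x$. The operator $A_\theta$ is co-coercive and $L$-Lipschitz, and it vanishes at $x^*=D\mu_\theta/(2b)$. Also,

$$\|g_k(x)\|_{L^q}\le2b+\|\xi_k\|_{L^q}.\tag{D.1}$$

Draw $\theta$ uniformly. Then choose the laws of $\xi_1,\dots,\xi_K$, possibly at random from a finite set. Let $\mathbb P_\theta$ be the law, given $\theta$, of the array of all $KT$ draws.

**Lemma 3 (Reduction to testing).** Suppose that $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Suppose also that the instance belongs to a class $\mathcal I$ with probability at least $7/8$. Then every protocol has expected gap at least $bD/64$ on some instance in $\mathcal I$.

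*Proof.* The output is a randomized function of the array, and this function does not depend on $\theta$. Let $\mathcal J=\{i:\theta_i\langle\hat x,e_i\rangle\le0\}$. The total variation bound gives $\Pr(i\in\mathcal J)\ge1/4$ for each $i$.

Let $y=\sum_{i\in\mathcal J}\langle x^*,e_i\rangle e_i$, and test the gap at $x=x^*-y/2\in\mathcal B_D$. We have $A_\theta(x)=-by/D$, $\langle y,\hat x\rangle\le0$ and $\langle y,x\rangle=\|y\|^2/2$. Hence

$$\operatorname{Gap}(\hat x)\ge\frac{b\|y\|^2}{2D}=\frac D{8b}\sum_{i\in\mathcal J}b_i^2 .$$

For each $i$, with probability at least $1/8$ we have both $i\in\mathcal J$ and an instance in $\mathcal I$. Therefore $\mathbb E[\operatorname{Gap}(\hat x)\mathbf 1_{\mathcal I}]\ge bD/64$. ∎

### D.1 Proof of Theorem 2

Assume $\Sigma_*\ne0$, and let $(s_i,e_i)$ be its non-zero eigenpairs. Each $e_i$ lies in every $\operatorname{ran}\Sigma_k$, and $\sum_ke_i^\top\Sigma_k^+e_i=1/s_i$. Set $b_i=\kappa\sqrt{s_i/T}$, with the largest $\kappa\le1/7$ for which $b\le LD/2$.

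Let $(s_{kj},f_{kj})$ be the non-zero eigenpairs of $\Sigma_k$, and take

$$\xi_k=\mu_\theta+\sum_j\sqrt{s_{kj}}\,\zeta_jf_{kj},$$

where the $\zeta_j$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Then $\operatorname{Cov}\xi_k\preceq\Sigma_k$ and $\|\xi_k\|\le b+M/2$. By Cauchy–Schwarz,

$$s_i\le(e_i^\top\Sigma_1^+e_i)^{-1}\le e_i^\top\Sigma_1e_i .$$

Thus $\operatorname{tr}\Sigma_*\le M^2/4$ and $b\le M/14$. Assumption 2 follows from (D.1).

The derivative of the square root of the density has squared $L^2$ norm $\pi^2/4$. Shifting one $\zeta_j$ by $\delta$ therefore costs at most $\pi^2\delta^2/4$ in $h^2$. Flipping $\theta_i$ shifts the vector $\zeta$ of processor $k$ by a vector of squared length $4b_i^2e_i^\top\Sigma_k^+e_i$. Summing over processors and rounds,

$$h^2(\mathbb P_\theta,\mathbb P_{\theta'})\le\pi^2Tb_i^2/s_i=\pi^2\kappa^2\le1/4 .$$

Lemma 3 completes the proof. ∎

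### D.2 Proof of Theorem 3(a)

We work along one direction, so $r=1$ and the $\xi_k$ are scalars. Sort the $\sigma_k$ increasingly, and let $m\le K/3$ be the number below $\nu$. Set

$$b=\min\{LD/2,\ \kappa\sigma_\nu/\sqrt T\},\qquad\kappa=1/400 .$$

Since $\nu\le M$, we have $\sigma_\nu^2\le2M^2$ and $b\le M/6$. Let $N=m+\lfloor m/2\rfloor$, so that $2N\le3m\le K$.

*Processors $k>2N$.* These have $\sigma_k\ge\nu$. Hence $\sigma_\nu^2\le2\sigma_k^2$ and $2b\le\sigma_k$. Let $\xi_k$ take the values $\pm\sigma_k/2$ with mean $\theta b$. The variance and moment constraints hold. For one draw, the laws under $\theta=\pm1$ satisfy

$$h^2=2\Big(1-\sqrt{1-4b^2/\sigma_k^2}\Big)\le\frac{8b^2}{\sigma_k^2}\le\frac{16b^2}{\sigma_k^2+\nu^2}.$$

Over all rounds, these processors contribute at most $16\kappa^2$ to $h^2$. If $m=0$, Lemma 3 finishes the proof. Assume from now on that $m\ge1$.

*Processors $k\le2N$.* Split them into two groups of size $N$, indexed by $s=\pm1$. Put

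$$J=\tfrac12MT^{1/q}=\tfrac12\nu\sqrt T,\qquad p=2b/J,\qquad a=1/(4T).$$

From $\sigma_\nu^2\le2\nu^2/m$ we get

$$(pT)^2\le32\kappa^2/m,\tag{D.2}$$

and in particular $p\le a$. A processor in group $s$ has $\xi_k=sb+J\zeta$. On the outcomes $(0,-s,s)$ of $\zeta$, define the laws

$$f_p=(1-p,\ p,\ 0),\qquad \tilde f_p=(1-2a-p,\ a+p,\ a).$$

Before the run, declare each processor *masked* independently with probability $\eta=1/24$. If $s=\theta$, it uses $\tilde f_0$ when masked and $f_0$ otherwise. If $s=-\theta$, it uses $\tilde f_p$ when masked and $f_p$ otherwise. The jumps of the masked processors hide the few extra jumps that occur in group $-\theta$.

In all four cases, $\mathbb E\xi_k=\theta b$ and $\Pr(\zeta\ne0)\le1/T$. Thus $\operatorname{Var}\xi_k\le\nu^2$ and $\|\xi_k\|_{L^q}\le b+M/2$, so Assumption 2 holds.

The unmasked processors of group $\theta$ are exact. If there are at least $m$ of them, assign $\sigma_1,\dots,\sigma_m$ to $m$ of them and assign $\sigma_{m+1},\dots,\sigma_{2N}$ to the other processors in the two groups. The instance then has the required profile. By Markov's inequality, this fails with probability at most

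$$\frac{N\eta}{\lfloor m/2\rfloor+1}\le3\eta=\frac18 .$$

*Indistinguishability.* The $T$ values of $\zeta$ at one processor have law $P_0$ or $P_p$, according to $\theta$, where

$$P_p=(1-\eta)f_p^{\otimes T}+\eta\tilde f_p^{\otimes T}.$$

For a function $u$ on $\{0,\pm1\}^T$, write $\|u\|_*^2=\sum_zu(z)^2/\tilde f_0^{\otimes T}(z)$. Separating the all-zero sequence from the others gives

$$\begin{aligned}\|f_p^{\otimes T}-f_0^{\otimes T}\|_*^2&=\frac{\big(1-(1-p)^T\big)^2+\big((1-p)^2+p^2(1-2a)/a\big)^T-(1-p)^{2T}}{(1-2a)^T}\\&\le2\big((pT)^2+Tp^2/a\big)=10(pT)^2 .\end{aligned}$$

Here we used $(1-2a)^T\ge1/2$ and $(1-p)^2+p^2/a\le1$. Also, since $pT\le1/4$,

$$\|\tilde f_p^{\otimes T}-\tilde f_0^{\otimes T}\|_*^2=\Big(1+\frac{p^2}a+\frac{p^2}{1-2a}\Big)^T-1\le e^{6(pT)^2}-1\le10(pT)^2 .$$

We have $P_0\ge\eta\tilde f_0^{\otimes T}$, so convexity of $\|\cdot\|_*^2$ yields $\chi^2(P_p\|P_0)\le240(pT)^2$. The processors are independent given $\theta$. By (D.2),

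$$h^2(\mathbb P_+,\mathbb P_-)\le16\kappa^2+3m\cdot240\cdot32\kappa^2/m=23056\,\kappa^2<1/4 .$$

Lemma 3 applies. ∎

### D.3 Proof of Theorem 3(b)

Use the standard basis, with

$$p=\frac1{4T},\qquad J=\min\Big\{\frac M2,\frac{4TLD}{\sqrt d}\Big\},\qquad b_i=\frac{Jp}2 .$$

Then $b=\min\{M\sqrt d/(16T),\,LD/2\}$. Index the two processors by $s=\pm1$. For processor $s$, let $\xi$ be $s\sum_ib_ie_i$ plus at most one jump. For each $i$ with $\theta_i=-s$, the jump $J\theta_ie_i$ has probability $p$. This is possible because $dp\le1$.

The mean is $\mu_\theta$, coordinate $i$ is exact at processor $\theta_i$, and $\|g_k\|\le3b+J\le M$. Flipping $\theta_i$ changes the law of each of the $2T$ draws by $p$ in total variation. The total is at most $1/2$, so Lemma 3 applies. ∎

## E Proof of Theorem 4 (classification of mixed profiles)

Constants in this appendix may depend on everything except $T$ and the instance.

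### E.1 Lower bounds

In case 1, apply Theorem 2 to $\delta\boldsymbol\Sigma$ for a small fixed $\delta\in(0,1]$. An instance with this profile also has profile $\boldsymbol\Sigma$.

In case 2, take a pair $\boldsymbol\Sigma,\boldsymbol\Sigma'$ that is not separated. There is a unit vector $e$ that, for every $k$, can be written as

$$e=a_k^++a_k^-,\qquad a_k^+\in\operatorname{ran}\Sigma_k,\quad a_k^-\in\operatorname{ran}\Sigma_k' .$$

Use the operators of Appendix D with $r=1$ and $e_1=e$. Put $p=1/(2KT)$, $J=\kappa p^{-1/q}$ and $b=Jp/2$, and let

$$\xi_k=b(a_k^--a_k^+)+\theta J\zeta\,a_k^\theta,\qquad\zeta\sim\operatorname{Bernoulli}(p).$$

Then $\mathbb E\xi_k=\theta be$. Since $q\ge2$, we have $J^2p\le\kappa^2$, so $\operatorname{Cov}\xi_k\preceq\kappa^2a_k^\theta(a_k^\theta)^\top$. Moreover $b\le\kappa/2$ and $\|\xi_k\|_{L^q}=O(\kappa)$.

For a small $\kappa$ independent of $T$, both instances therefore satisfy Assumptions 1 and 2. The profile is $\boldsymbol\Sigma$ for $\theta=+1$ and $\boldsymbol\Sigma'$ for $\theta=-1$. Both laws give probability at least $1/2$ to the same array, namely the one without jumps. Lemma 3 yields a gap of order $b=\Theta(T^{-(1-1/q)})$.

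### E.2 Upper bounds

The claim about Q-HA follows from Corollary 1(b). We now construct a protocol that does not use $q$, $M$ or $c$. In case 1, run (3.1) with the uniform average. Proposition 1 applies with $\alpha=TM^2$ and $\rho=0$.

For the other cases we need a way to evaluate a run. Let $X_t\in\mathcal B_{3D}$ be determined before round $t$, and let $\mathbb E_tV_t=A(X_t)$. The $V_t$ need not be the vectors that drove the run. Define $U_t$, $\operatorname{Reg}$ and $\Psi$ as in Appendix C, and put

$$\operatorname{Score}=\sum_t\langle V_t,X_t\rangle+D\Big\|\sum_tV_t\Big\|+\frac1L\sum_t\|V_t\|^2 .$$

**Lemma 4 (The score controls the regret).**

(a) If $\mathbb E_t\|U_t\|^2\le\rho\,\psi(X_t)$, then $\mathbb E(\operatorname{Reg}/2-\operatorname{Score})_+\le289(1+\rho)LD^2$.

(b) If $(\mathbb E_t\|U_t\|^q)^{1/q}\le M'$, then $\mathbb E(\operatorname{Reg}/2-\operatorname{Score})_+\le289LD^2+24DM'T^{1/q}$.

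*Proof.* Let $y_1=0$ and $y_{t+1}=\Pi_D(y_t+U_t/L)$. Telescoping $\|y_t-y\|^2$ and maximizing over $y\in\mathcal B_D$ gives

$$D\Big\|\sum_tU_t\Big\|\le\sum_t\langle U_t,y_t\rangle+\frac{LD^2}2+\frac1{2L}\sum_t\|U_t\|^2 .$$

Put $\zeta_t=\langle U_t,\ y_t-X_t-2A(X_t)/L\rangle$. Then $\mathbb E_t\zeta_t=0$. Since $\|A(X_t)\|\le4LD$, we also have $|\zeta_t|\le12D\|U_t\|$.

Write $\operatorname{Reg}=\sum_t\langle A(X_t),X_t\rangle+D\|\sum_tA(X_t)\|$ and expand $\|V_t\|^2$. This gives

$$\operatorname{Reg}-\operatorname{Score}\le\frac{LD^2}2+\sum_t\Big(\zeta_t-\frac{\|U_t\|^2}{2L}-\frac{\|A(X_t)\|^2}L\Big).$$

Because $\sum_t\psi(X_t)\le\sum_t\|A(X_t)\|^2+L\operatorname{Reg}$, it follows that

$$\frac{\operatorname{Reg}}2-\operatorname{Score}\le\frac{LD^2}2+Y,\qquad Y=\sum_t\Big(\zeta_t-\frac{\|U_t\|^2+\psi(X_t)}{2L}\Big).$$

In each case we find $\tau$ with $\mathbb Ee^{Y/\tau}\le e$. Since $y_+\le e^{y-1}$, this gives $\mathbb EY_+\le\tau$ and proves the claim. Write $z_t=\zeta_t/\tau$.

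For (a), take $\tau=288(1+\rho)LD^2$. Then $Y/\tau\le\sum_t(z_t-z_t^2-\mathbb E_tz_t^2)$. For every real $z$ we have $e^{z-z^2}\le1+z+z^2$: if $z\le1$, even $e^z$ obeys this bound, and if $z>1$, the left side is at most $1$. Thus $\mathbb E_te^{z_t-z_t^2}\le e^{\mathbb E_tz_t^2}$. Iterated conditioning gives $\mathbb Ee^{Y/\tau}\le1$.

For (b), take $\tau=288LD^2+24DM'T^{1/q}$. Then $Y/\tau\le\sum_t(z_t-z_t^2)$. Since $z-z^2\le\ln(1+z)$ for $z\ge-1/2$, every real $z$ satisfies

$$e^{z-z^2}\le1+z+|z|\,\mathbf 1\{z<-1/2\}.$$

At $z=z_t$, the last term vanishes if $q=\infty$. Otherwise its conditional mean is at most $2^{q-1}(12DM'/\tau)^q\le1/(2T)$. Hence $\mathbb Ee^{Y/\tau}\le e^{1/2}$. ∎

*The protocol.* In cases 2 and 3, every pair $(\boldsymbol\Sigma,\boldsymbol\Sigma)$ is separated. For each separated pair, apply Lemma 2 to the profile $(\Sigma_k+\Sigma_k')_k$, whose parallel sum is zero. The resulting weights satisfy $W_k\Sigma_kW_k^\top=W_k\Sigma_k'W_k^\top=0$. Consider the combined oracle

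$$V^{\boldsymbol\Sigma,\boldsymbol\Sigma'}(x)=\sum_kW_kg_k(x).$$

On every instance it is unbiased, and its noise has $L^q$ norm at most a constant $M'$. If the instance has either profile $\boldsymbol\Sigma$ or profile $\boldsymbol\Sigma'$, its variance is at most $\rho\,\psi(x)$ for a constant $\rho$.

For each $\boldsymbol\Sigma\in\mathcal P$, run (3.1) for $\lfloor T/|\mathcal P|\rfloor$ rounds with the oracle $V^{\boldsymbol\Sigma,\boldsymbol\Sigma}$. Call its regret $\operatorname{Reg}_{\boldsymbol\Sigma}$. From the same calls, compute the score of this run with $V^{\boldsymbol\Sigma,\boldsymbol\Sigma'}$ for every $\boldsymbol\Sigma'$ separated from $\boldsymbol\Sigma$. Let $s_{\boldsymbol\Sigma}$ be the largest of these scores. Output the average iterate of a run $\hat{\boldsymbol\Sigma}$ that minimizes $s_{\boldsymbol\Sigma}$.

*Analysis.* Let $\boldsymbol\Sigma^\circ\in\mathcal P$ be a profile of the actual instance. Since $s_{\hat{\boldsymbol\Sigma}}\le s_{\boldsymbol\Sigma^\circ}$,

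$$\tfrac12\operatorname{Reg}_{\hat{\boldsymbol\Sigma}}\le s_{\boldsymbol\Sigma^\circ}+\sum_{\boldsymbol\Sigma\in\mathcal P}\big(\tfrac12\operatorname{Reg}_{\boldsymbol\Sigma}-s_{\boldsymbol\Sigma}\big)_+ .\tag{E.1}$$

For the run $\boldsymbol\Sigma^\circ$, Proposition 1 with $\alpha=0$ gives $\mathbb E\operatorname{Reg}=O(1)$ and $\Psi=O(1)$. Each of its scores is at most the non-negative quantity

$$\operatorname{Reg}+\Big|\sum_t\langle U_t,X_t\rangle\Big|+D\Big\|\sum_tU_t\Big\|+\frac1L\sum_t\|V_t\|^2 .$$

Every oracle that scores this run has variance at most $\rho\psi$. The expectation of the last display is therefore at most

$$\mathbb E\operatorname{Reg}+4D\sqrt{\rho\Psi}+(1+\rho)\Psi/L=O(1).$$

There are finitely many scores, so $\mathbb Es_{\boldsymbol\Sigma^\circ}$ is bounded above by a constant.

In case 3, every run $\boldsymbol\Sigma$ is scored by $V^{\boldsymbol\Sigma,\boldsymbol\Sigma^\circ}$. By Lemma 4(a), each term of the sum in (E.1) has expectation $O(1)$. In case 2, every run is scored by $V^{\boldsymbol\Sigma,\boldsymbol\Sigma}$, and Lemma 4(b) gives $O(T^{1/q})$ for each term. Dividing (E.1) by the length of a run yields an expected gap of $O(1/T)$ in case 3 and $O(T^{-(1-1/q)})$ in case 2. ∎
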